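\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\LLL}{\mathcal{L}}
\newcommand{\TTT}{\mathcal{T}}
\newcommand{\KKK}{\mathcal{K}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\Ex}{\operatorname{Ex}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[Gap-independent bounds for the SCF iteration]
{Gap-independent bounds for the self-consistent field iteration at stable Hartree--Fock solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the local convergence of the self-consistent field (SCF) iteration for the Hartree--Fock equations with a repulsive interaction, $p$ electrons and $n$ spin orbitals. Let $r=\min(p,n-p)$. At every solution with a nonzero gap, the largest eigenvalue $\mu_+$ and the smallest eigenvalue $-\mu_-$ of the Jacobian satisfy $\mu_-\le(r-1)\mu_+$. If the solution is a local minimizer of the spin-unrestricted energy, the spectrum therefore lies in $[1-r,1]$, and every damping parameter in $(0,1]$ below $2/r$ gives local convergence to a local minimizer. This threshold is sharp. It does not depend on the basis, the strength of the interaction or the size of the gap. We refine the bound using higher gaps. For every prescribed Fock spectrum and bound on the interaction, we determine the worst damping threshold among stable solutions within a factor of six. Finally, we consider closed-shell, triplet-stable solutions for neutral Coulomb systems in a periodic box of side $L$. We prove that $\mu_-\le CL^2$, where $C$ depends only on the largest nuclear charge in a unit ball.
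\end{abstract}

\maketitle

\section{Introduction}

Let $M$ be the real vector space of Hermitian $n\times n$ matrices, let $1\le p<n$, and let $A(P)=A_0+\LLL(P)$, where $A_0\in M$ and $\LLL$ is linear. In an orthonormal basis of $n$ spin orbitals, the Hartree--Fock equations for $p$ electrons read
\begin{equation}\label{eq:prob}
A(X_1X_1^H)X_1=X_1\Lambda_1,\qquad X_1^HX_1=I,
\end{equation}
where the diagonal matrix $\Lambda_1$ holds the $p$ smallest eigenvalues of $A(X_1X_1^H)$. Write $\Psi(P)$ for the spectral projector of $A(P)$ associated with its $p$ smallest eigenvalues. The self-consistent field (SCF) iteration with damping parameter $\beta\in(0,1]$ is
\begin{equation}\label{eq:scf}
P_{k+1}=(1-\beta)P_k+\beta\,\Psi(P_k),
\end{equation}
and $\beta=1$ gives plain SCF. We ask how strongly plain SCF can diverge near an energy minimizer, and hence how small $\beta$ may have to be.

The usual answer involves the gap $\delta$ between the occupied and unoccupied eigenvalues. The analyses of the Roothaan algorithm in \cite{CLB,Levitt} assume a uniform gap, and the convergence conditions in \cite{Liu,Cai} require the gap to be large relative to the nonlinearity. Exact expressions for the local convergence factor are given in \cite{Stanton,UJR,BLL}, and the connection with the stability of the solution was studied in \cite{FC}. Canc\`es, Kemlin and Levitt \cite{CKL} proved that damped SCF converges near a nondegenerate minimizer with $\delta>0$ if $\beta$ is small enough. Their formula for the Jacobian yields the sufficient condition $\beta<2/(1+\|\LLL\|/\delta)$. Chen, Liang and Xu \cite{CLX} recently enlarged the admissible step sizes by updating clusters of orbitals in turn, with estimates in terms of the gap of each cluster. These a priori estimates all deteriorate as $\delta\to0$.

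Upadhyaya, Jarlebring and Rubensson \cite{UJR} argued that the first gap does not tell the whole story. They introduced the higher gaps $\delta=\delta_1\le\delta_2\le\cdots$ and bounded the convergence factor by an expression of the form
\begin{equation}\label{eq:UJR}
\frac{\|\LLL\|}{\delta_{q+1}}+\sum_{j=1}^q\frac{\ell_j}{\delta_j},
\end{equation}
where $\ell_j$ measures $\LLL$ on the outer products of the eigenvectors belonging to $\delta_j$. They related this to an observation of Stanton \cite{Stanton}: divergence tends to come from several low excitations acting together, and not from one very low excitation. The bound \eqref{eq:UJR}, however, still contains $1/\delta_1$.

We show that for Hartree--Fock problems with a repulsive interaction the small denominators can be removed. Consider a solution with $\delta>0$. Let $\mu_+$ and $-\mu_-$ be the largest and smallest eigenvalues of the Jacobian of $\Psi$ on the tangent space, and put $r=\min(p,n-p)$. The solution is \emph{stable}, meaning that the Hessian of the spin-unrestricted energy is positive semidefinite, exactly when $\mu_+\le1$. The number $\mu_-$ determines the damping that is needed. Our results are the following.
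\begin{itemize}
\item We always have $\mu_-\le(r-1)\mu_+$ (Theorem~\ref{thm:main}). Near a local minimizer with $\delta>0$, degenerate or not, \eqref{eq:scf} converges whenever $\beta<2/r$ (Theorem~\ref{thm:damping}). The constant is sharp, even at unique global minimizers (Section~\ref{sec:example}).
\item At a stable solution, the sum in \eqref{eq:UJR} can be replaced by $\sqrt{2q}$ (Theorem~\ref{thm:gaps}). For a given spectrum and a given bound on the interaction, the worst value of $1+\mu_-$ among stable solutions is determined within a factor of six by $r$ of the higher gaps (Theorem~\ref{thm:sharp}).
\item For closed-shell, triplet-stable solutions of the continuous Coulomb problem in a neutral periodic box of side $L$, with locally bounded nuclear charge, we have $\mu_-\le CL^2$ (Theorem~\ref{thm:slosh}).
\end{itemize}
The growth $L^2$ is the charge sloshing predicted by the Thomas--Fermi model of a metal \cite{Kerker,HL}. The rigorous analyses of the dielectric response in \cite{CL,Levitt2} treat the reduced Hartree--Fock model of a crystal that is insulating or at positive temperature. Theorem~\ref{thm:slosh} holds at zero temperature, and its constant involves neither a gap nor any order among the nuclei.

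Two ideas in the proof of the main inequality are borrowed. The first is that a single excitation has a nonpositive interaction energy with itself. This underlies Lieb's variational principle \cite{Lieb} and the theorem of Bach, Lieb, Loss and Solovej \cite{BLLS}. The second is the block argument behind Hoffman's bound for the chromatic number \cite{Hoffman}. The splitting of the tangent space by occupied orbitals also appears in \cite{CLX}. To our knowledge, these ideas have not previously been combined to bound the SCF Jacobian.

We close the introduction with the notation. Inner products are conjugate linear in the first argument, and $x\wedge y=(x\otimes y-y\otimes x)/\sqrt2$.

\begin{definition}[Repulsive interaction]\label{def:rep}
The complex linear operator $\LLL$ on $\CC^{n\times n}$ is \emph{repulsive} if there is a positive semidefinite operator $W$ on $\CC^n\wedge\CC^n$ such that
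\begin{equation}\label{eq:L}
y^H\LLL(x'y'^H)\,x=\langle y\wedge y',W(x\wedge x')\rangle
\qquad\text{for all }x,x',y,y'\in\CC^n.
\end{equation}
We write $w$ for any upper bound on $\|W\|_2$, and $\|\LLL\|$ for the norm of $\LLL$ on $M$ induced by the Frobenius norm.
\end{definition}

Formula \eqref{eq:L} is the usual direct term minus the exchange term. Any nonnegative pair potential gives $W\ge0$ in any basis, and the Coulomb potential gives $W>0$. We assume that $\LLL$ is repulsive unless stated otherwise. By \eqref{eq:L}, $\LLL$ maps $M$ to $M$ and $\Tr(Y\LLL(Z))=\Tr(Z\LLL(Y))$. Hence $A(P)$ is the gradient of the energy
\[
E(P)=\Tr(A_0P)+\tfrac12\Tr(P\LLL(P)).
\]
Minimizers of $E$ are always taken among the orthogonal projectors of rank $p$.

By a \emph{solution} we mean a fixed point $P_*=\Psi(P_*)$ such that the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $A_*=A(P_*)$ satisfy $\lambda_p<\lambda_{p+1}$. We number orthonormal eigenvectors outwards from the gap:
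\[
A_*u_a=\lambda_{p+a}u_a\quad(1\le a\le n-p),\qquad
A_*v_i=\lambda_{p+1-i}v_i\quad(1\le i\le p).
\]

\begin{definition}[Higher gaps and nested gaps]
Let $d_{a,i}=\lambda_{p+a}-\lambda_{p+1-i}$. As in \cite{UJR}, the \emph{higher gap} $\delta_j$ is the $j$-th smallest of these numbers, counted with multiplicity. The \emph{nested gaps} are $\gamma_k=d_{k,k}$ for $1\le k\le r$. We set $d_{a,i}=\infty$ and $\delta_j=\infty$ when an index is too large.
\end{definition}

Note that $d_{a,i}$ is nondecreasing in each index and that $\gamma_1=\delta_1=\delta$.

\section{Convergence characterization}

\subsection{The Jacobian and single excitations}

Let $\TTT$ be the real vector space of matrices $Z=(I-P_*)ZP_*$, that is,
\[
Z=\sum_{a,i}z_{a,i}\,u_av_i^H,\qquad z_{a,i}\in\CC .
\]
The rows and columns of $Z$ will always refer to the array $(z_{a,i})$. On $\TTT$ we define the symmetric real bilinear forms
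\begin{align*}
\Omega(Y,Z)&=\re\Tr\big(Y^H(A_*Z-ZA_*)\big)=\re\sum_{a,i}d_{a,i}\,\overline{y_{a,i}}\,z_{a,i},\\
K(Y,Z)&=\tfrac12\Tr\big((Y+Y^H)\LLL(Z+Z^H)\big)=\re\Tr\big(Y^H\LLL(Z+Z^H)\big).
\end{align*}
We abbreviate $\Omega(Z)=\Omega(Z,Z)$ and $K(Z)=K(Z,Z)$. The form $\Omega$ is positive definite, so the relation
\begin{equation}\label{eq:J}
\Omega(Y,JZ)=-K(Y,Z)\qquad(Y,Z\in\TTT)
\end{equation}
defines an operator $J$ that is self-adjoint with respect to $\Omega$. Its extreme eigenvalues are $\mu_+$ and $-\mu_-$, where
\begin{equation}\label{eq:mu}
\mu_+=\max_{Z\ne0}\frac{-K(Z)}{\Omega(Z)},\qquad
\mu_-=\max_{Z\ne0}\frac{K(Z)}{\Omega(Z)} .
\end{equation}
The first lemma is known \cite{UJR,CKL}. We include the proof because one of its identities is needed later.

\begin{lemma}[Jacobian and Hessian]\label{lem:jac}
Let $P_*$ be a solution. Then $\Psi$ is real analytic near $P_*$, and the spectrum of $\Psi'(P_*)$ consists of the spectrum of $J$ and the point $0$. For projectors $Q$ near $P_*$, and $Z=(I-P_*)QP_*$,
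\begin{equation}\label{eq:hess}
E(Q)-E(P_*)=\Omega(Z)+K(Z)+O(\|Z\|_F^3).
\end{equation}
\end{lemma}

\begin{proof}
Near $P_*$, the projector $\Psi(P)$ is an integral of the resolvent of $A(P)$ over a fixed contour, and is therefore analytic. Differentiating the integral in a direction $S\in M$ gives $\Psi'(P_*)S=Y+Y^H$, where $Y\in\TTT$ and $y_{a,i}=-u_a^H\LLL(S)v_i/d_{a,i}$. If $S=Z+Z^H$, then $Y=JZ$ by \eqref{eq:J}. This proves the claim about the spectrum.

Let $P,Q$ be orthogonal projectors and $D=Q-P$. Direct multiplication gives
\[
PDP=-PD^2P,\qquad (I-P)D(I-P)=(I-P)D^2(I-P).
\]
Hence, for every $B$ that commutes with $P$,
\begin{equation}\label{eq:trace}
\Tr\big(B(Q-P)\big)=\Tr\big(B(I-2P)(Q-P)^2\big).
\end{equation}
For $P=P_*$ the same relations give $D=Z+Z^H+O(\|D\|_F^2)$. Moreover,
\begin{equation}\label{eq:omega}
\Tr\big(A_*(I-2P_*)(Z+Z^H)^2\big)=\Tr\big(A_*(ZZ^H-Z^HZ)\big)=\Omega(Z).
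\end{equation}
Inserting these identities in $E(Q)-E(P_*)=\Tr(A_*D)+\frac12\Tr(D\LLL(D))$ yields \eqref{eq:hess}.
\end{proof}

The convergence factor of plain SCF is thus $c=\max(\mu_+,\mu_-)$. The iteration \eqref{eq:scf} is linearly unstable if $\beta$ exceeds the \emph{damping threshold} $2/(1+\mu_-)$.

Every $Z\in\TTT$ is realized to first order by the curve of projectors $e^{t(Z-Z^H)}P_*e^{-t(Z-Z^H)}$. We call $P_*$ \emph{stable} if $\Omega+K\ge0$, or equivalently $\mu_+\le1$. By \eqref{eq:hess}, a solution that is a local minimizer is stable, and $\mu_+<1$ characterizes the nondegenerate local minimizers.

The next lemma contains all that the upper bounds use about the Hartree--Fock structure.

\begin{lemma}[Single excitations]\label{lem:one}
\leavevmode
\begin{enumerate}
\item[(i)] If $Z\in\TTT$ has rank at most one, then $K(Z)\le0$.
\item[(ii)] If $u,u'\in\ker P_*$ and $v,v'\in\Ran P_*$ are four orthonormal vectors, then $|K(uv^H,u'v'^H)|\le w$.
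\end{enumerate}
\end{lemma}

\begin{proof}
For any $u,u'\in\ker P_*$ and $v,v'\in\Ran P_*$, formula \eqref{eq:L} gives
\begin{equation}\label{eq:K}
K(uv^H,u'v'^H)=\re\langle u\wedge v',W(v\wedge u')\rangle+\re\langle u\wedge u',W(v\wedge v')\rangle .
\end{equation}
When $u'=u$ and $v'=v$, the second term vanishes and
\begin{equation}\label{eq:K1}
K(uv^H)=-\langle u\wedge v,W(u\wedge v)\rangle\le0 .
\end{equation}
In case (ii), each term of \eqref{eq:K} pairs two orthogonal unit vectors. We may therefore replace $W$ by $W-\frac w2I$, whose norm is at most $w/2$.
\end{proof}

If $W>0$, every local minimizer $P_*$ is a solution in our sense. This is the argument of \cite{BLLS}. Indeed, $P_*$ commutes with $A_*$, which is all that \eqref{eq:hess} requires. By \eqref{eq:K1}, each unoccupied eigenvalue then exceeds each occupied one by at least $\lambda_{\min}(W)$.

\subsection{Main theory}

\begin{theorem}[Gap-independent bound]\label{thm:main}
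At every solution of a problem with repulsive interaction, $\mu_+\ge0$ and
\begin{equation}\label{eq:main}
\mu_-\le(r-1)\,\mu_+ .
\end{equation}
In particular, at a stable solution the spectrum of $J$ lies in $[1-r,1]$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:one}(i) gives $\mu_+\ge0$. By \eqref{eq:mu}, the form $H=\mu_+\Omega+K$ is positive semidefinite, so $\sqrt{H}$ satisfies the triangle inequality.

Write $Z=Z_1+\dots+Z_r$, where the $Z_j$ are the individual columns of $Z$ if $r=p$, and its individual rows otherwise. Since $\Omega$ is diagonal in the entries, $\Omega(Z)=\sum_j\Omega(Z_j)$. Since each $Z_j$ has rank at most one, $H(Z_j)\le\mu_+\Omega(Z_j)$. Therefore
\[
H(Z)\le\Big(\sum_{j=1}^r\sqrt{H(Z_j)}\Big)^2
\le r\sum_{j=1}^r\mu_+\Omega(Z_j)=r\mu_+\Omega(Z).
\]
Subtracting $\mu_+\Omega(Z)$ gives \eqref{eq:main}.
\end{proof}

For $r\le2$ we obtain $c=\mu_+$. With two electrons, plain SCF therefore converges locally at every nondegenerate local minimizer.

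Minimizers that break a continuous symmetry, such as spin rotation, have $\mu_+=1$. Linearization does not decide convergence in that case, so the next proof works with the nonlinear iteration. We use the \L ojasiewicz inequality, in the manner of \cite{AMA,Levitt}. It states that if $V$ is real analytic near $P_*$ and $V(P_*)=0$, then $|V|^{1-\theta}\le C\|\nabla V\|$ near $P_*$ for some $C>0$ and $\theta\in(0,\frac12]$.

\begin{theorem}[Universal damping]\label{thm:damping}
Let the interaction be repulsive, and let the solution $P_*$ be a local minimizer of $E$. Let $\beta\in(0,1]$ satisfy $\beta(1+\mu_-)<2$, which is always the case if $\beta<2/r$. Then, for every $P_0\in M$ sufficiently close to $P_*$, the iteration \eqref{eq:scf} is well defined and converges to a solution that is a local minimizer with energy $E(P_*)$.

If $\mu_+<1$, the limit is $P_*$ and the convergence is linear. For $\beta=1/r$ the convergence factor is then $1-(1-\mu_+)/r$.
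\end{theorem}

\begin{proof}
The statement about $\beta<2/r$ follows from Theorem~\ref{thm:main}. For $P$ near $P_*$, set
\[
Q=\Psi(P),\quad R=Q-P,\quad P_+=P+\beta R,\quad Q_+=\Psi(P_+),\quad D=Q_+-Q .
\]
Since $A$ is affine, $A(Q)=(1-\frac1\beta)A(P)+\frac1\beta A(P_+)$. The matrix $A(P)$ commutes with $Q$, and $A(P_+)$ commutes with $Q_+$. Applying \eqref{eq:trace} to both, we get
\begin{multline*}
E(Q_+)-E(Q)=\big(1-\tfrac1\beta\big)\Tr\big(A(P)(I-2Q)D^2\big)\\
-\tfrac1\beta\Tr\big(A(P_+)(I-2Q_+)D^2\big)+\tfrac12\Tr(D\LLL(D)).
\end{multline*}
As $P\to P_*$, the matrices $Q,P_+,Q_+$ tend to $P_*$. The identity $D=Q_+D+DQ$ then shows that $D=Z+Z^H+o(\|D\|_F)$, where $Z=(I-P_*)DP_*$. By \eqref{eq:omega},
\[
E(Q_+)-E(Q)=\big(1-\tfrac2\beta\big)\Omega(Z)+K(Z)+o(\|D\|_F^2).
\]
We have $K\le\mu_-\Omega$ and $1+\mu_--2/\beta<0$. Hence there is $\eta>0$ such that, for $P$ near $P_*$,
\begin{equation}\label{eq:dec}
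E(Q_+)-E(Q)\le-\eta\|D\|_F^2 .
\end{equation}
The next residual is $R_+=Q_+-P_+=(1-\beta)R+D$. Convexity of the squared norm gives
\begin{equation}\label{eq:res}
\|R_+\|_F^2\le(1-\beta)\|R\|_F^2+\beta^{-1}\|D\|_F^2 .
\end{equation}

Define
\[
V(P)=E(\Psi(P))-E(P_*)+\eta\beta\|\Psi(P)-P\|_F^2 .
\]
This function is analytic and nonnegative near $P_*$. By \eqref{eq:dec} and \eqref{eq:res},
\[
V(P)-V(P_+)\ge\eta\beta^2\|R\|_F^2=\eta\|P_+-P\|_F^2 .
\]
Identity \eqref{eq:trace} also implies $\Tr(A(P)\Psi'(P)S)=0$ for all $S\in M$. The derivative of $E\circ\Psi$ in the direction $S$ thus equals $\Tr(\LLL(R)\Psi'(P)S)$, and $\|\nabla V(P)\|\le C\|R\|_F$. The \L ojasiewicz inequality now gives
\begin{equation}\label{eq:loj}
V(P)^{1-\theta}\le C\|P_+-P\|_F .
\end{equation}
If $V(P)>0$, concavity of $t\mapsto t^\theta$ yields
\[
V(P)^\theta-V(P_+)^\theta\ge\theta\,\frac{V(P)-V(P_+)}{V(P)^{1-\theta}}\ge\frac{\theta\eta}{C}\|P_+-P\|_F .
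\]
If $V(P)=0$, then $P_+=P$ and the inequality between the outer terms is trivial.

Fix a ball around $P_*$ on which these estimates hold. As long as the iterates remain in it, the sum of their step lengths is at most $CV(P_0)^\theta/(\theta\eta)$. This tends to zero as $P_0\to P_*$. For $P_0$ close enough to $P_*$, the iterates therefore stay in any prescribed smaller ball and converge. The limit $P_\infty$ is a fixed point of $\Psi$, and \eqref{eq:loj} gives $E(P_\infty)=E(P_*)$. Since $E\ge E(P_*)$ on all nearby projectors, $P_\infty$ is a local minimizer.

If $\mu_+<1$, then $P_*$ is a strict local minimizer, so $P_\infty=P_*$. The Jacobian of \eqref{eq:scf} has the eigenvalues $1-\beta+\beta\mu$, where $\mu$ is zero or an eigenvalue of $J$. They all lie in $(-1,1)$. For $\beta=1/r$ they are nonnegative by Theorem~\ref{thm:main}, and the largest is $1-(1-\mu_+)/r$.
\end{proof}

Calculations are often restricted to real orbitals, or to orbitals of definite spin. The corresponding subspaces of $\TTT$ contain the rows and columns of their elements, so Theorem~\ref{thm:main} holds with $\mu_\pm$ computed on the subspace. The closed-shell restriction is different, because it moves two electrons at a time. The closed-shell iteration inherits our bounds from the unrestricted one, but stability must then be understood with respect to spin-unrestricted perturbations.

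\section{Convergence factor bounds and their sharpness}

\subsection{Higher gaps}

The proof of Theorem~\ref{thm:main} treats all orbitals alike. It is often better to split off only the rows and columns near the gap and to estimate the remainder by a norm.

\begin{theorem}[Higher gaps]\label{thm:gaps}
At every solution of a problem with repulsive interaction, and for all integers $s,t\ge0$,
\begin{equation}\label{eq:st}
\mu_-\le(s+t)\mu_++\min\bigg\{\frac{\|\LLL\|}{d_{s+1,t+1}},\ \sum_{k\ge1}\frac{w}{d_{s+k,t+k}}\bigg\}.
\end{equation}
Consequently, for every integer $m\ge0$,
\begin{equation}\label{eq:m}
\mu_-\le m\mu_++\frac{\|\LLL\|}{\delta_{(m+1)(m+2)/2}} .
\end{equation}
At a stable solution, $c\le\sqrt{2q}+\|\LLL\|/\delta_{q+1}$ for every integer $q\ge1$.
\end{theorem}

\begin{proof}
Denote the minimum in \eqref{eq:st} by $\varepsilon$. Let $Z'\in\TTT$ vanish in its first $s$ rows and its first $t$ columns. We first show that
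\begin{equation}\label{eq:tail}
K(Z')\le\varepsilon\,\Omega(Z').
\end{equation}
We may assume $Z'\ne0$. The first term of the minimum follows from
\[
K(Z')\le\tfrac12\|\LLL\|\,\|Z'+Z'^H\|_F^2=\|\LLL\|\,\|Z'\|_F^2,
\qquad \Omega(Z')\ge d_{s+1,t+1}\|Z'\|_F^2 .
\]
For the second term, take a singular value decomposition $Z'=\sum_k\sigma_kx_ky_k^H$ with $\sigma_1\ge\sigma_2\ge\dots>0$. Both parts of Lemma~\ref{lem:one} together give $K(Z')\le w(\sum_k\sigma_k)^2$. Also,
\[
\Omega(Z')=\sum_k\sigma_k^2\omega_k,\qquad \omega_k=x_k^HA_*x_k-y_k^HA_*y_k .
\]
The $x_k$ are orthonormal in the span of $u_{s+1},u_{s+2},\dots$, and the $y_k$ are orthonormal in the span of $v_{t+1},v_{t+2},\dots$. Ky Fan's extremal principle for sums of eigenvalues gives $\sum_{k\le j}\omega_k\ge\sum_{k\le j}d_{s+k,t+k}$ for every $j$. Summation by parts then gives $\Omega(Z')\ge\sum_k\sigma_k^2d_{s+k,t+k}$. By the Cauchy--Schwarz inequality,
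\[
\Big(\sum_k\sigma_k\Big)^2\le\Omega(Z')\sum_k\frac1{d_{s+k,t+k}},
\]
which proves \eqref{eq:tail}.

Now write any $Z\in\TTT$ as $Z_1+\dots+Z_{s+t}+Z'$, by removing its first $s$ rows and then the first $t$ columns of what is left. The pieces occupy disjoint entries, and each $Z_j$ has rank at most one. For $H=\mu_+\Omega+K\ge0$ we obtain
\[
\sqrt{H(Z)}\le\sum_{j=1}^{s+t}\sqrt{\mu_+\Omega(Z_j)}+\sqrt{(\mu_++\varepsilon)\Omega(Z')}
\le\sqrt{\big((s+t+1)\mu_++\varepsilon\big)\Omega(Z)} .
\]
This is \eqref{eq:st}.

There are $(m+1)(m+2)/2$ pairs $(s,t)$ with $s+t\le m$. The largest of the corresponding numbers $d_{s+1,t+1}$ is at least $\delta_{(m+1)(m+2)/2}$. Using that pair in \eqref{eq:st} gives \eqref{eq:m}. For the last statement, choose $m\ge1$ with $m(m+1)/2\le q<(m+1)(m+2)/2$, and use $\mu_+\le1\le m\le\sqrt{2q}$.
\end{proof}

Theorem~\ref{thm:gaps} gives a precise form to Stanton's observation. For $m=1$ it shows that
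\[
c\le\mu_++\frac{\|\LLL\|}{\delta_3}.
\]
The two smallest gaps enter only through $\mu_+$, which stability keeps at or below one. Furthermore, if a stable solution has $\mu_-\ge2m$ for an integer $m\ge1$, then at least $(m+1)(m+2)/2$ gaps are no larger than $\|\LLL\|/m$. Strong divergence thus requires many low excitations.

\subsection{The worst case for a given spectrum}

The next theorem identifies the higher gaps that matter. Define
\[
N_w=\sum_{k=1}^r\min\Big(1,\frac{w}{\gamma_k}\Big).
\]
Each nested gap contributes at most one to this sum, however small it is.

\begin{theorem}[Worst case]\label{thm:sharp}
Fix $w>0$ and numbers $\lambda_1\le\dots\le\lambda_p<\lambda_{p+1}\le\dots\le\lambda_n$. Let $\kappa$ be the supremum of $1+\mu_-$ over all $A_0\in M$, all $0\le W\le wI$, and all stable solutions at which $A_*$ has these eigenvalues. Then
\[
\tfrac13(1+N_w)\le\kappa\le\min(r,\,1+2N_w).
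\]
If $w\ge2\gamma_r$, then $\kappa=r$. The same statements hold if only nondegenerate local minimizers are admitted.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives $\kappa\le r$. Taking $s=t=\#\{k\le r:\gamma_k\le w\}$ in \eqref{eq:st} gives $\mu_-\le2s+\sum_{s<k\le r}w/\gamma_k\le2N_w$.

For the lower bound, fix $A_*\in M$ with the given eigenvalues, and let $P_*,u_a,v_i$ be its spectral projector and eigenvectors. Put $e_{k,l}=\min(d_{k,l},w/2)$ for $k,l\le r$. If $k<l$, the numbers $d_{k,l}$ and $d_{l,k}$ lie between $\gamma_k$ and $\gamma_l$, and their sum is $\gamma_k+\gamma_l$. Concavity of $x\mapsto\log\min(x,w/2)$ therefore gives $e_{k,l}e_{l,k}\ge e_{k,k}e_{l,l}$. Hence we can choose positive numbers $b_{k,l}$ with
\[
b_{k,k}^2=e_{k,k},\qquad b_{k,l}^2\le e_{k,l},\qquad b_{k,l}b_{l,k}=b_{k,k}b_{l,l}.
\]
Define
\[
\psi_{k,l}=b_{k,l}\,u_k\wedge v_l-b_{l,k}\,u_l\wedge v_k,\qquad
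W=\sum_{1\le k<l\le r}\psi_{k,l}\psi_{k,l}^H .
\]
The vectors $\psi_{k,l}$ are mutually orthogonal and have squared norm at most $w$, so $0\le W\le wI$. With $A_0=A_*-\LLL(P_*)$, the projector $P_*$ is a solution.

For this $W$ the second term in \eqref{eq:K} vanishes. The first term gives
\begin{align*}
K(Z)&=\sum_{k<l}\Big(2b_{k,l}b_{l,k}\re(\overline{z_{k,k}}z_{l,l})-b_{k,l}^2|z_{k,l}|^2-b_{l,k}^2|z_{l,k}|^2\Big)\\
&=\Big|\sum_{k=1}^rb_{k,k}z_{k,k}\Big|^2-\sum_{k,l=1}^rb_{k,l}^2|z_{k,l}|^2 .
\end{align*}
Since $b_{k,l}^2\le d_{k,l}$, we have $\Omega(Z)+K(Z)\ge|\sum_kb_{k,k}z_{k,k}|^2$. In particular, $P_*$ is stable.

Take $z_{k,k}=b_{k,k}/\gamma_k$ and all other entries zero. Then $\Omega(Z)=\Sigma$ and $\Omega(Z)+K(Z)\ge\Sigma^2$, where
\[
\Sigma=\sum_{k=1}^r\min\Big(1,\frac{w}{2\gamma_k}\Big).
\]
Thus $1+\mu_-\ge\Sigma\ge N_w/2$, and $\Sigma=r$ if $w\ge2\gamma_r$. Also $K(u_1v_1^H)=0$, so $1+\mu_-\ge1$. The lower bound follows from $\max(1,N_w/2)\ge(1+N_w)/3$.

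Finally, replace $W$ by $\alpha W$ with $0<\alpha<1$ and redefine $A_0$ accordingly. This multiplies $J$ by $\alpha$ and makes $P_*$ a nondegenerate local minimizer. Letting $\alpha\to1$ proves the last statement.
\end{proof}

\subsection{Illustrative example}\label{sec:example}

Consider two sites with $r\ge2$ orbitals each, $p=r$ electrons, and a repulsion $w$ between electrons on the same site. In $r\times r$ blocks,
\[
A_0=-\frac\delta2\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad
\LLL(P)=w\begin{bmatrix}(\Tr P_{11})I-P_{11}&0\\0&(\Tr P_{22})I-P_{22}\end{bmatrix}.
\]
This is \eqref{eq:L} with $W=w(\Pi_1\otimes\Pi_1+\Pi_2\otimes\Pi_2)$, where $\Pi_1,\Pi_2$ project onto the sites.

The projector $P_*=\frac12\left[\begin{smallmatrix}I&I\\I&I\end{smallmatrix}\right]$ is a solution with gap $\delta$, because $A_0=\frac\delta2(I-2P_*)$ and $\LLL(P_*)$ is a multiple of the identity. By \eqref{eq:trace}, every projector $Q$ of rank $r$ satisfies
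\[
E(Q)-E(P_*)\ge\tfrac12(\delta-w)\|Q-P_*\|_F^2 .
\]
So $P_*$ is the unique global minimizer when $w<\delta$.

Use the eigenvectors $u_a=(e_a,-e_a)/\sqrt2$ and $v_i=(e_i,e_i)/\sqrt2$, and let $S$ be the Hermitian part of the array $(z_{a,i})$. Then
\[
\Omega(Z)=\delta\|Z\|_F^2,\qquad K(Z)=w\big((\Tr S)^2-\|S\|_F^2\big).
\]
Hence $\mu_+=w/\delta$ and $\mu_-=(r-1)w/\delta$, and \eqref{eq:main} is an equality. For any $\beta>2/r$, the unique global minimizer is linearly unstable for \eqref{eq:scf} once $w/\delta$ is close enough to one. In particular, plain SCF can fail with three electrons.

The example also shows that two of our hypotheses are needed. If the exchange terms $-P_{11}$ and $-P_{22}$ are dropped, as in a Hartree model, then $P_*$ is a global minimizer for every $\delta>0$, while $\mu_-=rw/\delta$ is unbounded. Next, keep the exchange terms, take $r=2$, and regard the two orbitals on a site as spin states. Closed-shell perturbations are arrays that are multiples of $I$, and $K\ge0$ on them. Thus $P_*$ is stable within the closed-shell class for every $\delta>0$, while $\mu_-=w/\delta$ is again unbounded.

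\section{Coulomb systems in a periodic box}\label{sec:box}

In a box of side $L$ at fixed density, the number of electrons is of order $L^3$. We now show that stable closed-shell Coulomb systems satisfy a bound of order $L^2$. We work without a basis, and the results of this section concern the linearized iteration.

\subsection{Setting}

Let $\TT=(\RR/L\mathbb Z)^3$ with $L\ge8$, and let $|x|$ denote the distance to $0$ in $\TT$. The periodic Coulomb kernel is
\[
G(x)=\sum_{k\in(2\pi/L)\mathbb Z^3}\widehat G_k\,e^{ik\cdot x},\qquad
\widehat G_k=\frac{4\pi}{L^3|k|^2}\quad(k\ne0).
\]
We fix the additive constant $\widehat G_0$ by $\min G=1/L$. The nuclei are described by a nonnegative measure $\nu$, which may contain point charges, such that
\begin{equation}\label{eq:nu}
\nu(\TT)=2p,\qquad \nu(\{y:|y-x|\le1\})\le\zeta\quad\text{for all }x .
\end{equation}
Here $p$ is the number of electron pairs. In this section, $C,C_1,C_2$ denote positive constants that depend only on $\zeta$.

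By scaling, $0<\widehat G_0\le C/L$ and $C^{-1}|x|^{-1}\le G(x)\le C|x|^{-1}$. The kernel $g$ of $(1-\Delta)^{-1}$ satisfies $0<g(x)\le Ce^{-|x|}/|x|$ and $\int g=1$. In particular, $\|g\|_2\le C$.

A \emph{closed-shell solution} is an orthogonal projector $P$ of rank $p$ on $L^2(\TT)$, with range in $H^2(\TT)$, that is the spectral projector for the $p$ lowest eigenvalues of
\[
F=-\Delta+G*(2\rho-\nu)-\KKK,
\]
where $\lambda_p<\lambda_{p+1}$. Here $\rho(x)=P(x,x)$, and $\KKK$ has the kernel $G(x-y)P(x,y)$. The operator $F$ is self-adjoint on $H^2(\TT)$ and has compact resolvent. We define $u_a,v_i,d_{a,i}$ and $\Omega$ as before, and $\TTT$ consists of the $Z=\sum z_{a,i}u_av_i^H$ with $\Omega(Z)<\infty$. Put
\[
\rho_Z(x)=Z(x,x),\qquad \Ex(Z)=\iint G(x-y)|Z(x,y)|^2\,dx\,dy .
\]

Let $S=Z+Z^H$. Adding $S$ to the density matrices of both spins changes $F$ by $2G*\rho_S$ minus the operator with kernel $G(x-y)S(x,y)$. The Jacobian $J$ of closed-shell SCF is therefore given by \eqref{eq:J} with
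\begin{equation}\label{eq:Ks}
K(Z)=\langle\rho_S,G*\rho_S\rangle-\tfrac12\Ex(S).
\end{equation}
This form is bounded in the Hilbert--Schmidt norm, because the $v_i$ are bounded functions. Since $d_{a,i}\to\infty$ as $a\to\infty$, the operator $J$ is compact and self-adjoint on $(\TTT,\Omega)$.

If $S$ is added to one spin and subtracted from the other, the direct term cancels. The Hessian of the energy in these triplet directions is a positive multiple of $\Omega(Z)-\frac12\Ex(S)$. We set
\[
\mu_{\rm t}=\sup_{Z\ne0}\frac{\Ex(Z+Z^H)}{2\,\Omega(Z)}
\]
and call $P$ \emph{triplet stable} if $\mu_{\rm t}\le1$. This holds whenever $P$ is a local minimizer of the spin-unrestricted energy with complex orbitals. Averaging over $Z$ and $iZ$ with the parallelogram law gives
\begin{equation}\label{eq:trip}
\Ex(Z)\le\mu_{\rm t}\,\Omega(Z).
\end{equation}
We will bound the charge response by the exchange term and then apply \eqref{eq:trip}. This is the mechanism of Stoner's criterion for a contact interaction. For the Coulomb interaction it requires estimates on the orbitals that are uniform in $L$.

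\subsection{Uniform estimates}

Define
\[
Y=4\pi\,g*\nu,\qquad U=\lambda_p+G*(\nu-2\rho)-Y,\qquad B=(\lambda_p-F)P .
\]
Then $Y\ge0$ and $B\ge0$. By neutrality,
\begin{equation}\label{eq:FU}
F-\lambda_p=-\Delta-U-Y-\KKK,\qquad -\Delta U=Y-8\pi\rho .
\end{equation}
The function $Y$ contains the nuclear singularities, and it satisfies
\begin{equation}\label{eq:hardy}
\|Y\phi\|_2\le C\|\phi\|_{H^1}.
\end{equation}
Indeed, \eqref{eq:nu} gives $\int e^{-|x-y|}d\nu(y)\le C$. Hence $Y(x)^2\le C\int e^{-|x-y|}|x-y|^{-2}d\nu(y)$ by the Cauchy--Schwarz inequality. Hardy's inequality on the unit ball around $y$ gives
\[
\int\frac{e^{-|x-y|}}{|x-y|^2}|\phi(x)|^2dx\le C\int e^{-|x-y|}\big(|\phi(x)|^2+|\nabla\phi(x)|^2\big)dx,
\]
and integration against $d\nu(y)$ proves \eqref{eq:hardy}. In particular $Y\in L^2$, so $U\in H^2$ is continuous.

The following lemma is in the spirit of the screening estimates known in Thomas--Fermi-type theories \cite{CLL} and for Hartree--Fock atoms \cite{Solovej}.

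\begin{lemma}[Screening]\label{lem:screen}
For every closed-shell solution, $U\le C$, $\|B\|\le C$ and $\|\KKK\|\le C$. Moreover, $\|v\|_{H^1}\le C\|v\|_2$ for all $v\in\Ran P$.
\end{lemma}

\begin{proof}
Let $\tau\ge1$ be the maximum of $\|v\|_{H^1}^2$ over the unit vectors of $\Ran P$. Then $\|(\tau-\Delta)^{1/2}P\|^2\le2\tau$, and hence $P\le2\tau(\tau-\Delta)^{-1}$. As quadratic forms, $\KKK=\sum_k\widehat G_ke^{ik\cdot x}Pe^{-ik\cdot x}$. It follows that
\begin{equation}\label{eq:Kbound}
0\le\KKK\le\sup_{k'}\sum_k\widehat G_k\frac{2\tau}{\tau+|k-k'|^2}\le C\sqrt\tau .
\end{equation}
For the last step, the terms with $|k|\le\sqrt\tau$ contribute at most $2\sum_{|k|\le\sqrt\tau}\widehat G_k\le C\sqrt\tau$. The others are estimated by the Cauchy--Schwarz inequality, using
\[
L^{-3}\sum_{|k|>\sqrt\tau}|k|^{-4}\le C\tau^{-1/2},\qquad
L^{-3}\sum_k\frac{\tau^2}{(\tau+|k|^2)^2}\le C\tau^{3/2}.
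\]

Put $U_0=\max(1,\max U)$. For a unit vector $v\in\Ran P$, the relations \eqref{eq:FU}--\eqref{eq:Kbound} give
\[
\|\nabla v\|_2^2+\langle v,Bv\rangle=\langle v,(U+Y+\KKK)v\rangle\le U_0+C\sqrt\tau .
\]
Thus $\tau\le1+U_0+C\sqrt\tau$, and so
\begin{equation}\label{eq:tauB}
\tau\le CU_0,\qquad\|B\|\le C_1U_0 .
\end{equation}
It remains to show that $U_0\le C$.

We may assume that $U_0=U(0)>1$, after a translation. Green's formula on the ball of radius $2$ and \eqref{eq:FU} give
\[
\frac{3}{32\pi}\int_{|x|<2}(U_0-U)=\int_{|x|<2}h\,(Y-8\pi\rho),\qquad
h(x)=\frac{(2-|x|)^2(4+|x|)}{64\pi|x|}.
\]
The function $h$ is nonnegative, square integrable and bounded below on the unit ball. Also $\int_{|x|<2}Y^2\le C$ by \eqref{eq:hardy}. Since $U_0-U$ and $\rho$ are nonnegative, we conclude that
\begin{equation}\label{eq:local}
\int_{|x|<1}(U_0-U)\le C_2,\qquad\int_{|x|<1}\rho\le C_2 .
\end{equation}

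Fix an integer $N\ge C_1C_2+1$ and orthonormal smooth functions $f_1,\dots,f_N$ supported in the unit ball. These choices depend only on $\zeta$. Since $P$ belongs to the lowest eigenvalues of $F$, we have $F-\lambda_p\ge-B\ge-C_1U_0P$. Moreover $\sum_j\langle f_j,Pf_j\rangle\le\int_{|x|<1}\rho$. Using \eqref{eq:local}, $Y\ge0$ and $\KKK\ge0$, we obtain
\begin{align*}
-C_1C_2U_0&\le\sum_{j=1}^N\langle f_j,(F-\lambda_p)f_j\rangle\\
&\le\sum_{j=1}^N\|\nabla f_j\|_2^2-NU_0+C_2\Big\|\sum_{j=1}^N|f_j|^2\Big\|_\infty .
\end{align*}
Hence $U_0\le C$. The lemma now follows from \eqref{eq:Kbound} and \eqref{eq:tauB}.
\end{proof}

\begin{lemma}[Charge and exchange]\label{lem:charge}
For every closed-shell solution and every $Z\in\TTT$,
\[
\|\rho_Z\|_{H^{-1}}^2\le C\big(\Omega(Z)+\Ex(Z)\big).
\]
\end{lemma}

\begin{proof}
Let $v\in\Ran P$. By \eqref{eq:FU}, $-\Delta v=(U+Y)v+\KKK v-Bv$. Kato's inequality \cite{Kato} states that $-\Delta|v|\le\re(\overline{\operatorname{sgn}v}\,(-\Delta v))$ in the sense of distributions. Since $U\le C$ and $g>0$, it gives
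\begin{equation}\label{eq:kato}
|v|\le g*\big((C+Y)|v|\big)+g*|\KKK v|+g*|Bv| .
\end{equation}
Both sides are continuous, so this holds at every point. Lemma~\ref{lem:screen}, \eqref{eq:hardy} and $\|g\|_2\le C$ then imply $\|v\|_\infty\le C\|v\|_2$. As $\rho(x)$ is the maximum of $|v(x)|^2$ over the unit vectors of $\Ran P$, we get $\rho\le C$.

We now estimate the three terms in \eqref{eq:kato} more carefully. Since $g\le CG$, the Cauchy--Schwarz inequality gives
\[
\big(g*((C+Y)|v|)\big)^2\le C\,(1+g*Y^2)\,(G*|v|^2).
\]
Next, $\int|P(x,y)|^2dy=\rho(x)\le C$, so $|\KKK v|^2\le C\,G^2*|v|^2$. We also have $g*G^2\le C|x|^{-2}*|x|^{-2}\le CG$. By Jensen's inequality,
\[
(g*|\KKK v|)^2\le g*|\KKK v|^2\le C\,G*|v|^2 .
\]
Finally, $(g*|Bv|)^2\le\|g\|_2^2\|B\|\langle v,Bv\rangle\le C\langle v,Bv\rangle$. With $\omega=1+g*Y^2$, we have shown that
\begin{equation}\label{eq:point}
|v(x)|^2\le C\omega(x)\Big(\int G(x-y)|v(y)|^2dy+\langle v,Bv\rangle\Big)
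\end{equation}
for all $v\in\Ran P$ and all $x$ with $\omega(x)<\infty$.

For almost every $x$, apply \eqref{eq:point} to the function
\[
f_x=\overline{Z(x,\cdot)}=\sum_i\overline{(Zv_i)(x)}\,v_i\in\Ran P .
\]
We have $|f_x(x)|=|\rho_Z(x)|$ and
\[
\int\langle f_x,Bf_x\rangle\,dx=\sum_i(\lambda_p-\lambda_{p+1-i})\|Zv_i\|_2^2\le\Omega(Z).
\]
Integration in $x$ gives $\int|\rho_Z|^2/\omega\le C(\Ex(Z)+\Omega(Z))$. On the other hand, averaging \eqref{eq:hardy} over translates of $\phi$ with weight $g$ gives $\int\omega|\phi|^2\le C\|\phi\|_{H^1}^2$. The lemma follows from
\[
|\langle\phi,\rho_Z\rangle|^2\le\int\omega|\phi|^2\int|\rho_Z|^2/\omega . \qedhere
\]
\end{proof}

\subsection{Charge sloshing}

\begin{theorem}[Growth with the size of the box]\label{thm:slosh}
Let $L\ge8$, let $\nu$ satisfy \eqref{eq:nu}, and let $P$ be a closed-shell solution. Then
\begin{equation}\label{eq:chi}
\sum_{a,i}\frac{|\langle u_a,\phi\,v_i\rangle|^2}{d_{a,i}}\le C(1+\mu_{\rm t})\|\phi\|_{H^1}^2
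\qquad\text{for all }\phi\in H^1(\TT).
\end{equation}
The negative eigenvalues $-\mu_1\le-\mu_2\le\cdots$ of $J$ satisfy
\begin{equation}\label{eq:weyl}
\mu_j\le C(1+\mu_{\rm t})\big(1+L^2j^{-2/3}\big).
\end{equation}
The constant depends only on $\zeta$. In particular, if $P$ is triplet stable, the spectrum of $J$ lies in $[-CL^2,1]$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:charge} and \eqref{eq:trip} give
\begin{equation}\label{eq:key}
\|\rho_Z\|_{H^{-1}}^2\le C(1+\mu_{\rm t})\,\Omega(Z).
\end{equation}
Take $z_{a,i}=\langle u_a,\phi v_i\rangle/d_{a,i}$ on a finite set of indices, and zero elsewhere. Then $\langle\phi,\rho_Z\rangle$ and $\Omega(Z)$ both equal the corresponding partial sum in \eqref{eq:chi}. Thus \eqref{eq:key} implies \eqref{eq:chi}.

Let $\varphi_k=L^{-3/2}e^{ik\cdot x}$ and $S=Z+Z^H$. The function $\rho_S=2\re\rho_Z$ is real and has integral $\Tr S=0$. By \eqref{eq:Ks},
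\[
K(Z)\le4\pi\sum_{k\ne0}|k|^{-2}|\langle\varphi_k,\rho_S\rangle|^2 .
\]
Let $k_j$ be the length of the $j$-th shortest nonzero vector of $(2\pi/L)\mathbb Z^3$, so that $k_j\ge j^{1/3}/(CL)$. The conditions $\langle\varphi_k,\rho_S\rangle=0$ for $0<|k|<k_j$ define a subspace of $\TTT$ of real codimension at most $j-1$. On this subspace,
\[
K(Z)\le4\pi(1+k_j^{-2})\|\rho_S\|_{H^{-1}}^2\le C(1+\mu_{\rm t})(1+L^2j^{-2/3})\,\Omega(Z).
\]
The min-max principle gives \eqref{eq:weyl}. Finally, $-K(Z)\le\frac12\Ex(S)\le\mu_{\rm t}\Omega(Z)$, so no eigenvalue of $J$ exceeds $\mu_{\rm t}$.
\end{proof}

The left side of \eqref{eq:chi} is, up to a constant factor, the quadratic form of the independent-particle susceptibility. Herbst and Levitt \cite{HL} list three sources of slow SCF convergence: proximity to a phase transition, large modes of this susceptibility, and the long range of the Coulomb kernel. For triplet-stable closed-shell Hartree--Fock solutions, \eqref{eq:chi} bounds the second uniformly in the gap and in $L$, and \eqref{eq:weyl} limits the third to the Thomas--Fermi order.

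\section{Conclusions and outlook}

For Hartree--Fock problems with a repulsive interaction, stability limits how strongly the SCF iteration can diverge. The damping needed near a local minimizer with nonzero gap can be chosen from the number of electrons alone, and the threshold $2/r$ is sharp. When the spectrum and a bound on the interaction are known, the worst case is governed by the nested gaps, each of which has a bounded effect. For this class of problems, that settles up to a constant factor how the higher gaps of \cite{UJR} control the required damping.

The results are local. The neighbourhood in Theorem~\ref{thm:damping} depends on the problem, and the speed of convergence still depends on the stability margin $1-\mu_+$. The exchange term is essential, so the bounds do not carry over to Hartree models, and we make no claim for Kohn--Sham models. Two questions remain open. We have not shown that the exponent in Theorem~\ref{thm:slosh} is attained by stable solutions, and we do not know whether the same bound holds for open-shell minimizers.

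\end{document}
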